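# Robust Output Regulation with Non-periodic Non-smooth Exogenous Signals: A Necessary and Sufficient Condition via Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust output regulation of linear time-invariant systems driven by a known explicit generator, whose signals may be discontinuous, non-periodic and unbounded. For any compact family of multivariable plants, we prove that a (possibly nonlinear) error-feedback regulator exists if and only if every plant is stabilisable and detectable and has solvable regulator equations. Our regulator is a finite-dimensional switching system, and the number of changes of its internal model is bounded in terms of the dimensions alone. No minimum-phase, relative-degree, immersion or excitation hypothesis is needed. When the generator and the solutions of the regulator equations are uniformly bounded, and a bound on the initial state of the generator is known, a second regulator has a linear asymptotic gain from disturbances and noise to the error. For bounded non-vanishing generators we also give an exact non-resonance condition. Finally, for single-input single-output plants we derive an obstruction to finite-dimensional linear regulators with bounded coefficients, and apply it to a circuit with an uncertain load.

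## I. Introduction

Output regulation asks for a feedback that makes a plant follow references and reject disturbances produced by an exosystem. For linear time-invariant (LTI) plants and exosystems, the robust problem was settled by Davison [1] and by Francis and Wonham [2] through the internal model principle. The theory was later carried over to periodic systems [3], [4] and to systems with periodic jumps [5].

Many signals in applications, such as modulated square or triangular waves, are neither smooth nor periodic. Following [6], Niu, Astolfi and Scarciotti [7] describe them by an *explicit generator*
$$\omega(t)=\Lambda(t)\omega_0, \tag{1}$$
where $\Lambda(t)\in\mathbb R^{\nu\times\nu}$ is known and $\omega_0$ is not. They characterise the full-information problem by regulator equations [7, Theorem 1]. Their robust error-feedback design needs considerably more. The plant is single-input single-output (SISO), minimum phase and of relative degree one, with high-frequency gain of known sign. The error-zeroing inputs must admit a finite factorisation or an integral immersion, and a constant-rank condition must hold.

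The case of relative degree zero is treated in [8] under persistence of excitation. Solvability of an exact version of the regulator equations, which is sufficient but not necessary for regulation, is studied in [9] for SISO plants of relative degree at most one. Zha and Zhang [10] show that parameter uncertainty can defeat finite-dimensional linear internal models in time-varying problems, and in [11] they recover exact regulation by adaptation, without excitation. Their results allow time-varying plants, and [11] allows uncertain exosystems; we consider neither. They require, however, smooth bounded signals and a minimum-phase SISO plant, and [11] assumes known relative degree and gain sign.

*Contributions.* We show that, once switching regulators are allowed, robust regulation over a compact family of LTI plants needs only stabilisability, detectability and the regulator equations of each plant. These conditions are also necessary (Theorem 2, Section IV). The plants may be non-square and non-minimum phase, need not share a relative degree or a stabiliser, and $\Lambda$ may grow at any rate. This removes all the additional hypotheses of [7] listed above. The price is a nonlinear regulator whose memory, as usual in adaptive control, is not required to decay.

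Three further results complete the picture.

- For bounded non-vanishing $\Lambda$, we determine when the regulator equations are solvable for all disturbance and reference matrices, whatever the zeros and relative degree of the plant (Section III).
- Under uniform boundedness assumptions, including a known bound on $\omega_0$, we make the asymptotic error at most proportional to the asymptotic size of unmodelled perturbations (Section V-A).
- We give an obstruction to finite-dimensional linear regulators with bounded coefficients for SISO families (Section V-B). It applies to the circuit of [7], so leaving that class of regulators is unavoidable (Section VI).

The design uses several known ideas: cyclic switching among finitely many stabilisers [12], filters shared by a family of models [13], retaining a candidate until the data falsify it [14], and counting updates by a determinant [15]. Section III uses matrix factorisation over a ring [16] and non-causal inversion [17].

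**Notation.** The symbol $|\cdot|$ denotes the Euclidean or induced norm, and $\partial$ is the distributional derivative. *Piecewise continuous* means locally bounded and right-continuous, with finitely many discontinuities in each bounded interval. A stable transfer matrix applied to a signal denotes the zero-state response. For a rate $\lambda>0$ fixed below,
$$\|w\|_t=\sup_{0\le t'\le t}e^{-\lambda(t-t')}|w(t')|,\qquad \|w\|_a=\limsup_{t\to\infty}|w(t)|.$$
Note that $e^{\lambda t}\|w\|_t$ is non-decreasing and $\limsup_t\|w\|_t=\|w\|_a$. Unless stated otherwise, $c$ denotes constants determined by the plant family alone.

## II. Preliminaries

Consider the plant
$$\dot x=Ax+Bu+P\omega+d_x,\qquad e=Cx+Du+Q\omega,\qquad y=e+d_y, \tag{2}$$
for $t\ge0$, with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $e,y\in\mathbb R^p$. The tuple $\mu=(A,B,C,D,P,Q)$ is unknown and belongs to a known compact set $\mathcal K$. Only $y$ is measured. The piecewise continuous perturbation $d=(d_x,d_y)$ is zero unless it is mentioned. We assume only that $\Lambda$ is piecewise continuous, and we put $\rho(t)=1+\sup_{t'\le t}|\Lambda(t')|$.

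A *regulator* is a causal system from $y$ to a piecewise continuous $u$. It may depend on $t$, on $\mathcal K$ and on the function $\Lambda$. It has a dynamic state $x_c$ with arbitrary initial value, and possibly a memory with prescribed initialisation.

**Problem 1 (Robust Non-smooth Output Regulation).** Find a regulator such that the following hold for every $\mu\in\mathcal K$.

- **(S)** If $\omega_0=0$, then $|x(t)|+|x_c(t)|\le ce^{-\lambda t}(|x(0)|+|x_c(0)|)$, for some $c,\lambda>0$ independent of the initial states.
- **(R)** For all $x(0)$, $x_c(0)$ and $\omega_0$, we have $x,u=O(\rho)$ and $e(t)\to0$.

Any linear regulator solving [7, Problem 3] solves Problem 1, with no memory.

**Definition 1.** The *regulator equations* of $\mu$ are solvable if there are a locally absolutely continuous $\Psi_\mu$ and a piecewise continuous $V_\mu$, both $O(\rho)$, such that
$$\dot\Psi_\mu=A\Psi_\mu+BV_\mu+P\Lambda,\qquad E_\mu:=C\Psi_\mu+DV_\mu+Q\Lambda\to0. \tag{3}$$
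The solution is *exact* if $E_\mu\equiv0$.

*Remark 1.* If $\Lambda$ and $\Lambda^{-1}$ are bounded, these are the equations of [7, Theorem 1], with $\Psi_\mu=\Pi_x\Lambda$ and $V_\mu=\Delta\Lambda$. For any $\Lambda$, they are solvable whenever the full-information problem of [7] is: take as columns the closed-loop trajectories obtained when $\omega_0$ runs through the unit vectors. Solutions of the equations of [9] give exact solutions of (3).

## III. Solvability of the Regulator Equations

Let $A+BK$ be Hurwitz and set
$$G_K(s)=(C+DK)(sI-A-BK)^{-1}B+D.$$
For $\beta\in\mathbb R$ and $0\le\epsilon\le1$, define
$$\pi_{\beta,\epsilon}(s)=\frac{s-i\beta+\epsilon}{s-i\beta+1},\qquad \pi_{\infty,\epsilon}(s)=\frac{1+\epsilon s}{1+s}. \tag{4}$$

Let $\mathcal R$ be the ring of complex rational functions bounded on the imaginary axis. It is a localisation of $\mathbb C[1/(s+1)]$, hence a principal ideal domain, and its primes are the $\pi_{\beta,0}$ with $\beta\in\mathbb R\cup\{\infty\}$. If $G_K$ has normal rank $p$, let $k_\beta$ be the exponent of $\pi_{\beta,0}$ in the last invariant factor of $G_K$ over $\mathcal R$. For a SISO plant, $k_\beta$ is the multiplicity of the zero $i\beta$, and $k_\infty$ is the relative degree.

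**Definition 2.** Systems (1) and (2) are *asymptotically non-resonant* if $G_K$ has normal rank $p$ and
$$\sup_{0<\epsilon\le1}\big\|\pi_{\beta,\epsilon}^{-k_\beta}\Lambda\big\|_a<\infty \tag{5}$$
for each of the finitely many $\beta\in\mathbb R\cup\{\infty\}$ with $k_\beta>0$.

**Theorem 1.** *Suppose $(A,B)$ is stabilisable, and $\Lambda$ is bounded and does not tend to zero. Then (3) is solvable for all $P$ and $Q$ if and only if (1) and (2) are asymptotically non-resonant.*

*Proof.* See Appendix A. ∎

At a finite $\beta$, (5) bounds damped iterated integrals of $e^{-i\beta t}\Lambda(t)$. At infinity, it bounds smoothed derivatives of $\Lambda$. Zeros off the imaginary axis impose no condition. The rest of the paper needs (3) only for the matrices $P,Q$ occurring in $\mathcal K$, and does not assume (5).

## IV. Error-Feedback Problem

We use an input $u=u_s+v$, where $u_s$ comes from a stabiliser and $v$ from an internal model. In constructing them, we suppose that every $\mu\in\mathcal K$ is stabilisable and detectable, and that a solution of (3) has been fixed for each $\mu$. No regularity of $\mu\mapsto V_\mu$ is required.

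### A. Robust Stabilisation

Choose $L$ continuously in $\mu$ so that $A_L=A+LC$ is Hurwitz, for instance from the filter Riccati equation with identity weights. Every trajectory of (2) satisfies
$$\dot x=A_Lx+(B+LD)u+(P+LQ)\omega-Ly+d_x+Ld_y. \tag{6}$$
With $R=C(sI-A_L)^{-1}$ and $f=\det(sI-A_L)/(s+1)^n$, put
$$M_\mu=f(I+RL),\quad N_\mu=f(D+R(B+LD)),\quad H_\mu=f(Q+R(P+LQ)).$$
These matrices are proper, have denominator $(s+1)^n$, and are continuous in $\mu$. Let $\psi(t)=e^{-t}\operatorname{col}(1,t,\dots,t^{n-1})$. Substituting the solution of (6) into $y$ gives
$$M_\mu y=N_\mu u+H_\mu\omega+\eta\psi+\varpi,\qquad \varpi=fR\,d_x+M_\mu d_y, \tag{7}$$
where $\eta$ is a constant matrix with $|\eta|\le c|x(0)|$.

Each plant has a strictly proper observer-based stabiliser of order $n$, which also stabilises a neighbourhood of that plant. By compactness, there are finitely many such controllers $(A_i,B_i,C_i)$, $i=1,\dots,q$, and a $\lambda\in(0,1/3)$ with the following property. For every $\mu$, both $e^{A_Lt}$ and the closed-loop transition matrix with at least one of the controllers are bounded by $ce^{-3\lambda t}$. The operators $M_\mu$, $N_\mu$, $H_\mu$, $fR$ and $1/f$ then have gain at most $c$ in $\|\cdot\|_t$.

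The stabiliser is
$$\dot\xi=A_\sigma\xi+B_\sigma y,\qquad u_s=C_\sigma\xi,\qquad \dot\gamma=-2\lambda\gamma+|y|+|\xi|,\qquad \gamma(0)\ge0. \tag{8}$$
Put $X=|\xi|+\gamma$ and fix a sampling period $\tau$. At time $(k+1)\tau$, the index $\sigma$ advances cyclically if $X((k+1)\tau)>e^{-\lambda\tau}X(k\tau)$. Otherwise it is kept.

**Lemma 1.** *There is a $\tau>0$ such that, for every piecewise continuous $y$ driving (8) and every $\mu\in\mathcal K$,*
$$\|(y,u_s,\xi,\gamma)\|_t\le c\big(e^{-\lambda t}X(0)+\|M_\mu y-N_\mu u_s\|_t\big). \tag{9}$$

*Proof.* See Appendix B. ∎

It is essential that $\mu$ in (9) need not be the true plant. For the true plant, (6), (7) and (9) give
$$\|(x,y,u,\xi,\gamma)\|_t\le c\big(e^{-\lambda t}(|x(0)|+X(0))+\|(v,\omega,d)\|_t\big). \tag{10}$$

### B. Internal Model Property

Let $\mathcal F=\operatorname{col}(1,(s+1)^{-1},\dots,(s+1)^{-n})$ act on each entry of a signal. The regulator forms
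$$z=\operatorname{col}(\mathcal Fy,\ \mathcal Fu,\ \mathcal F\operatorname{vec}\Lambda,\ \psi)\in\mathbb R^\ell,\qquad \ell=(n+1)(p+m+\nu^2)+n. \tag{11}$$
In (11) the filters may start from any state. The dynamic state $x_c$ consists of $\xi$, $\gamma$ and the states of the filters of $y$ and $u$. The last two blocks of $z$ are known functions of time.

A *model* is a triple $\theta=(\hat\mu,\hat\omega_0,\hat\eta)\in\mathcal K\times\mathbb R^\nu\times\mathbb R^{p\times n}$. Define
$$v_\theta=V_{\hat\mu}\hat\omega_0,\qquad r_\theta[v]=N_{\hat\mu}v+H_{\hat\mu}(\Lambda\hat\omega_0).$$
Expand $M_{\hat\mu}y-r_\theta[u]-\hat\eta\psi$ in powers of $(s+1)^{-1}$. This gives a coefficient matrix $\Theta(\theta)=[\Theta_1(\hat\mu,\hat\omega_0),\,-\hat\eta]$, with $\Theta_1$ continuous, such that
$$M_{\hat\mu}y-N_{\hat\mu}u_s=r_\theta[v]+\Theta(\theta)z+(\hat\eta+\eta_c)\psi. \tag{12}$$
Here $\eta_c$ accounts for the initial states of the filters. It is continuous in $(\hat\mu,\hat\omega_0)$ and independent of $\hat\eta$.

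By (7), there is a *true model* $\theta^*=(\mu,\omega_0,\eta^*)$ with $\Theta(\theta^*)z=\varpi$. Applying (7) to the trajectory (3) of the plant $\hat\mu$ shows that, for some constant $\eta$,
$$r_\theta[v_\theta]=M_{\hat\mu}(E_{\hat\mu}\hat\omega_0)+\eta\psi\to0. \tag{13}$$

A model that explains the data while it is in use regulates the plant, even if its parameters are wrong.

**Lemma 2.** *If $v(t)=v_\theta(t)$ and $\Theta(\theta)z(t)=0$ for all large $t$, then $|y(t)|=O(e^{-\lambda t}+\|E_{\hat\mu}\|_t)$. In particular, $y\to0$.*

*Proof.* By (12) and (13), for some constant $\eta$,
$$M_{\hat\mu}y-N_{\hat\mu}u_s=M_{\hat\mu}(E_{\hat\mu}\hat\omega_0)+N_{\hat\mu}(v-v_\theta)+\Theta(\theta)z+\eta\psi. \tag{14}$$
The last three terms are $O(e^{-\lambda t})$. Apply Lemma 1 with $\hat\mu$. ∎

### C. Solution of the Robust Problem

Complete the regulator by
$$u=u_s+v_\theta,\qquad \dot W=zz^\top,\qquad W(0)=0, \tag{15}$$
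starting from any model with $\hat\omega_0=0$. Call a model *consistent* if $\Theta(\theta)W=0$. At each sampling instant, apply the first of these rules that is possible.

1. If the current model is consistent, keep it.
2. Replace it by a consistent model with least $|\hat\omega_0|$.
3. Reset $W$ to zero.

The minimum in rule 2 is attained whenever a consistent model exists. Indeed, write $W=\operatorname{col}(W_1,W_2)$ conformably with $\Theta$. A suitable $\hat\eta$ exists exactly when the rows of $\Theta_1W_1$ lie in the row space of $W_2$. This is a closed condition on $(\hat\mu,\hat\omega_0)$, and $\mathcal K$ is compact. Ties are broken by any fixed rule. An *update* is an application of rule 2 or 3.

**Theorem 2.** *Let $\mathcal K$ be compact and $\Lambda$ piecewise continuous. Problem 1 is solvable if and only if, for every $\mu\in\mathcal K$, the pair $(A,B)$ is stabilisable, the pair $(C,A)$ is detectable, and (3) is solvable. In that case the regulator (8), (11), (15) solves it, with the following properties.*

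*(i) There are at most $\ell$ updates, and $|\hat\omega_0|\le|\omega_0|$ at all times.*

*(ii) If all the chosen solutions of (3) are exact, then $e(t)=O(e^{-\lambda t})$.*

*(iii) Suppose that at some time $\mu\in\mathcal K$, $\omega_0$, $x$ and the whole regulator state, including its memory, are changed arbitrarily, with $\gamma\ge0$ and $W\succeq0$. Then (R) and (ii) still hold, with at most $2\ell+1$ further updates.*

*Proof. Necessity:* Condition (S) implies stabilisability. If $x_0$ is unobservable, adding $e^{At}x_0$ to $x$ turns one closed-loop trajectory into another. Hence (S) forces $e^{At}x_0\to0$, which is detectability. By (R), the closed-loop states and inputs obtained when $\omega_0$ runs through the unit vectors form the columns of a solution of (3).

*Sufficiency:* The loop has no algebraic part and is globally Lipschitz in $(x,x_c)$ between sampling instants, so its solutions exist for all time. Since $d=0$, we have $\Theta(\theta^*)z\equiv0$. The true model is therefore always consistent, rule 3 is never used, and $|\hat\omega_0|\le|\omega_0|$. If $\omega_0=0$, then $v\equiv0$, and (S) follows from (10) and the stability of $\mathcal F$.

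Just after each sampling instant, the current model is consistent. The range of $W$ cannot shrink between resets, so an update at the next instant requires the rank of $W$ to have increased. This proves (i).

After the last update, $\Theta(\theta)W=0$ at all sampling instants. Thus $\Theta(\theta)z$ vanishes almost everywhere from then on, and everywhere by right-continuity. Lemma 2 gives $e\to0$ and (ii). Only finitely many models are used, so $v=O(\rho)$, and (10) gives $x,u=O(\rho)$.

For (iii), take the first sampling instant after the change as the origin of time. Identities (7) and (12) remain valid, because the span of the entries of $\psi$ is shift-invariant and the filter states were arbitrary. There is at most one update at this instant. By the rank argument, there are at most $\ell$ more up to and including the next reset, if one occurs. After a reset, the new true model is always consistent, so at most $\ell$ updates remain. The previous paragraph then applies. ∎

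The times of the updates may depend on the initial conditions. If the solutions of (3) are uniform in $\mu$, a start-up phase gives a uniform estimate.

**Proposition 1.** *Under the conditions of Theorem 2, suppose that $\sup_\mu|V_\mu(t)|$ and $\bar E(t)=\sup_\mu|E_\mu(t)|$ are locally bounded. The regulator can be modified on a fixed initial interval so that it still solves Problem 1 and*
$$|e(t)|\le c'e^{-\lambda t}\big(|x(0)|+|x_c(0)|+|\omega_0|\big)+c'\|\bar E\|_t\,|\omega_0|,$$
*where $c'$ is independent of $\mu$ and of the initial conditions.*

*Proof.* See Appendix C. ∎

## V. Internal Model Principle

A classical internal model gives a small error under small persistent perturbations. The exact test $\Theta W=0$ does not guarantee this. We first recover that property for bounded signals, and then examine what linear internal models can achieve.

### A. Persistent Perturbations

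**Theorem 3.** *Under the conditions of Theorem 2, suppose that $\Lambda$ is bounded and $\sup_{\mu,t}|V_\mu(t)|<\infty$. Fix $\bar r>0$. There is a finite-dimensional switching regulator satisfying (S) with the following property. For all $\mu\in\mathcal K$, all $|\omega_0|\le\bar r$, all $x(0),x_c(0)$ and all bounded $d$, the signals $x,x_c,u$ are bounded and*
$$\limsup_{t\to\infty}|e(t)|\le c\,\limsup_{t\to\infty}|d(t)|. \tag{16}$$
*The gain $c$ depends only on $\mathcal K$. If $d$ is eventually zero, the model changes finitely often and the rate of Lemma 2 holds.*

Old data must now be forgotten, so a wrong model may be tried at arbitrarily late times. To keep such trials harmless, we blend each candidate in gradually. Each step lasts until the known signals have displayed, approximately, all the values they will ever take afterwards.

*The regulator.* Keep (8) and (11), and allow only models with $|\hat\omega_0|\le\bar r$. Put
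$$J(\theta,W)=\operatorname{tr}\big(\Theta(\theta)W\Theta(\theta)^\top\big),\qquad \kappa=\ell/(\ell+1).$$
Minimising $J$ over $\hat\eta$ is an orthogonal projection, and it leaves a continuous function on a compact set. Hence $J(\cdot,W)$ has a minimiser with least $|\hat\omega_0|$, which we call a *best model*.

The regulator works in *rounds* $j=1,2,\dots$, each made of *stages*. It stores $W$, an accepted model $\theta^0$, a candidate $\theta$, and a level $\alpha\in\{0,1/j,\dots,1\}$. Initially $W=0$, $\alpha=0$, and $\theta^0=\theta$ has $\hat\omega_0=0$. During a stage these are constant, and $u=u_s+\bar v$, where
$$\bar v=(1-\alpha)v_{\theta^0}+\alpha v_\theta$$
is regarded as a function on all of $[0,\infty)$.

A stage starting at $a$ occupies the interval $[a,b')$ defined as follows.

- Let $a'\ge a$ be the least integer such that $|r_\theta[v_\theta]|+|\hat\eta\psi|\le1/j$ on $[a',\infty)$. It exists by (13). Put $b=a'+j$.
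- Let $\phi=\operatorname{col}(\mathcal F\bar v,\mathcal F\operatorname{vec}\Lambda)$. Let $b'>b$ be the least integer such that every value of $\phi$ on $[b,\infty)$ is within $1/j$ of a value on $[b,b')$. It exists because $\phi$ is bounded.

These times depend only on functions known to the regulator.

In a *tested* stage, a peak detector records a point $\zeta$ in the closure of $z([a,b'))$ that maximises $|\Theta(\theta)\zeta|$. The stage *passes* if $|\Theta(\theta)\zeta|^2\le2J(\theta,W)$, and *fails* otherwise. All stages are tested, except as stated in the last of the following rules.

- After a pass with $\alpha<1$, increase $\alpha$ by $1/j$.
- After a pass with $\alpha=1$, set $\theta^0=\theta$ and $\alpha=0$, and begin the next round. Reset $W$ to zero if $J(\theta,W)>0$.
- After a failure, replace $W$ by $\kappa W+\zeta\zeta^\top$. Run untested stages at the levels $\alpha-1/j,\dots,1/j$, if there are any. Then set $\alpha=0$ and replace $\theta$ by a best model.

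*Proof of Theorem 3.* The input $v$ is bounded, so (10) shows that $x,x_c,u,z$ are bounded. Since $\kappa<1$, so is $W$. If $\omega_0=0$ and $d=0$, then $J(\theta^*,W)=0$ and every best model has $\hat\omega_0=0$. Thus $v\equiv0$ and (S) holds.

*Step 1: every round ends.* Suppose there are infinitely many failures with no reset in between. The range of $W$ is eventually constant, and every later failing $\zeta$ belongs to it. Then
$$2J(\theta,W)<|\Theta(\theta)\zeta|^2\le J(\theta,W)\,\zeta^\top W^\dagger\zeta,$$
where $W^\dagger$ is the pseudoinverse, so $\zeta^\top W^\dagger\zeta>2$. Each such failure multiplies the product of the non-zero eigenvalues of $W$ by
$$\kappa^{\operatorname{rank}W}\big(1+\kappa^{-1}\zeta^\top W^\dagger\zeta\big)\ge3\kappa^\ell>1.1.$$
This contradicts the boundedness of $W$. Hence every round contains finitely many failures and ends.

From now on, $\varepsilon_j$ denotes any bound of the form $c\|d\|_a+o(1)$ as $j\to\infty$, valid for all stages of round $j$. The $o(1)$ term may depend on the trajectory, on $\Lambda$ and on $\bar r$.

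*Step 2: in a passed stage, $|\Theta(\theta)z|\le\varepsilon_j$.* In every tested stage, $\theta$ minimises $J(\cdot,W)$. If $t_r$ is the time of the last reset, or zero if there has been none, then
$$J(\theta,W)\le J(\theta^*,W)\le(\ell+1)\sup_{t\ge t_r}|\varpi(t)|^2.$$
If there are infinitely many resets, then $t_r\to\infty$ and the claim follows. Otherwise all late rounds end with $J=0$. Since the range of $W$ does not shrink within a round, the minimum of $J$ is zero throughout those rounds, and the claim again follows.

*Step 3: a passed stage controls the whole future.* Put $F_\vartheta(v,T)=\sup_{t\ge T}|r_\vartheta[v](t)|$. We claim that, in a passed stage,
$$F_{\theta_2}(\bar v,b)\le cF_{\theta_1}(\bar v,a')+\varepsilon_j \tag{17}$$
for both $(\theta_1,\theta_2)=(\theta,\theta^*)$ and $(\theta_1,\theta_2)=(\theta^*,\theta)$.

Let $w_i$ be the left side of (12) for $\theta_i$. It is bounded on $[0,\infty)$, uniformly over all models. The difference $v-\bar v$ is uniformly bounded and vanishes during the stage. Hence (12), Step 2 and the choice of $a'$ give
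$$|w_i(t)-r_{\theta_i}[\bar v](t)|\le\varepsilon_j+O(e^{-\lambda(t-a)}),\qquad a'\le t<b'.$$
For $t\in[b,b')$ we have $t-a'\ge j$, so $\|w_1\|_t\le F_{\theta_1}(\bar v,a')+\varepsilon_j$. By Lemma 1, $\|(y,u_s)\|_t$ then obeys a bound of the form of the right side of (17). So do $|w_2(t)|$ and, by the last display, $|r_{\theta_2}[\bar v](t)|$.

Finally, $r_{\theta_2}[\bar v]$ equals $\phi$ multiplied by a constant matrix, which is bounded uniformly over models. By the choice of $b'$, the estimate extends from $[b,b')$ to $[b,\infty)$ at a cost $O(1/j)$. This proves (17).

*Step 4: the asymptotic gain.* We apply (17) three times.

First, in the last stage of round $j-1$ we have $\bar v=v_\theta$ and $F_\theta(\bar v,a')\le1/(j-1)$. Hence, if $T_j$ is the start of round $j$, its accepted model satisfies
$$F_{\theta^*}(v_{\theta^0},T_j)\le\varepsilon_j. \tag{18}$$
This estimate does not use the previous accepted model, so constants do not accumulate from round to round.

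Second, when a candidate $\theta$ passes level zero, (17) and (18) give $F_\theta(v_{\theta^0},b)\le\varepsilon_j$. Since $r_\theta$ is affine, all later stages of this candidate in the round satisfy $F_\theta(\bar v,a')\le\varepsilon_j$.

Third, whenever one of these stages passes, (17) gives $F_{\theta^*}(\bar v,b)\le\varepsilon_j$.

Every stage, whether passed, failed or untested, has level zero or a level within $1/j$ of one already passed by the same candidate in that round. Consequently $F_{\theta^*}(\bar v,a)\le\varepsilon_j$ in every stage.

Moreover, $v-\bar v$ vanishes in the current stage and is $O(1/j)$ in the preceding one, whose length is at least $j-1$. Thus $N_\mu(v-\bar v)=o(1)$ in the current stage, and $\|r_{\theta^*}[v]\|_a\le c\|d\|_a$. Now (7) and Lemma 1 give $\|y\|_a\le c\|d\|_a$, which implies (16).

*Step 5: perturbations of finite duration.* If $d$ is eventually zero, then $\varpi=\eta\psi$ for large $t$ and some constant $\eta$. Some model therefore satisfies $\Theta z=0$ for all large $t$, so a sufficiently late reset is the last one. By Step 1 there are finitely many failures. The final candidate is accepted and passes all later stages with $J=0$, so Lemma 2 applies. ∎

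*Remark 2.* The bound on $\omega_0$ cannot be omitted. Take $\Lambda=1$ and
$$\dot x=-x+k(u+\omega)+d_x,\qquad y=e=x,\qquad k\in[0,1],$$
for which $\Psi_\mu=0$, $V_\mu=-1$ solves (3). Suppose a regulator achieved bounded inputs and (16) for all $\omega_0$. With $k=0$ and $d_x=1$, it produces a bounded $u$ and $e\to1$. The same trajectory arises for any $k\in(0,1]$ with $\omega_0=1/k$ and $d_x=-ku$. Then (16) gives $1\le ck\sup|u|$ for all such $k$, which is impossible.

### B. Limits of Linear Internal Models

Let $m=p=1$ and suppose $G_\mu=C(sI-A)^{-1}B+D\not\equiv0$ for all $\mu\in\mathcal K$. Let $\mathcal T$ be the real span of the rational rows
$$T_\mu=G_\mu^{-1}\big(C(sI-A)^{-1}P+Q\big),\qquad \mu\in\mathcal K.$$
The regulators of [7] have the form
$$\dot\chi=\mathcal G_\chi(t)\chi+\mathcal G_e(t)e,\qquad u=K_\chi(t)\chi+K_e(t)e, \tag{19}$$
with $\chi\in\mathbb R^{n_c}$ and bounded coefficients.

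**Theorem 4.** *Let $h\ne0$ be a constant row such that $gh\in\mathcal T$ for infinitely many linearly independent scalar rational functions $g$. Fix $\omega_0$, and suppose that one regulator (19) has, for each $\mu\in\mathcal K$, a closed-loop trajectory with $e\to0$. If $t_k\to\infty$, $\rho_k\ge1$ and $h\omega(t_k+\cdot)/\rho_k\to\bar w$ in distributions on $(0,\infty)$, then $\bar w$ is an exponential polynomial.*

*Proof.* Choose independent $g_0,\dots,g_{n_c}$ with $g_ih=\sum_{\mu\in S}c_{i\mu}T_\mu$, where $S\subset\mathcal K$ is finite. Let $(\chi_i,u_i,e_i)$ be the same linear combinations of the closed-loop signals. They satisfy (19), and $e_i\to0$.

Let $b$ be the product over $S$ of the non-zero polynomials $G_\mu\det(sI-A)$. For $\mu\in S$, both $bT_\mu$ and $b/G_\mu$ are polynomial, and (2) gives
$$b(\partial)u_\mu+(bT_\mu)(\partial)\omega=(b/G_\mu)(\partial)e_\mu.$$
Hence the translates by $t_k$ of $b(\partial)u_i+(bg_i)(\partial)h\omega$ tend to zero in distributions.

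There are unit vectors $a^k\in\mathbb R^{n_c+1}$ with $\sum_ia_i^k\chi_i(t_k)=0$. By (19) and Gronwall's inequality, $\sum_ia_i^ku_i(t_k+\cdot)\to0$ locally uniformly. Pass to a subsequence with $a^k\to a$ and divide by $\rho_k$. This yields
$$\Big(b\sum_ia_ig_i\Big)(\partial)\,\bar w=0.$$
The polynomial on the left is non-zero, which proves the claim. ∎

That uncertain zero dynamics produce infinite-dimensional families of inputs was observed in [10]. The impossibility results there concern regulators acting through an unforced internal model [10, Remark 4.2]. For LTI plants, Theorem 4 covers every regulator (19), with no stability or smoothness assumption.

## VI. Illustrative Examples

*Example 1.* The circuit of [7, Section VI] is
$$\dot x_1=-\Big(k_1+\frac{R_L}{L_r}\Big)x_1-\frac{x_2}{L_r}+k_2u+k_3\omega_1,\qquad C_L\dot x_2=x_1,\qquad e=R_Lx_1+x_2-\omega_2.$$
The constants $k_1,k_2,k_3,L_r>0$ are known, while $R_L\in[5,15]$ and $C_L\in[0.1,0.5]$. The first row of $\Lambda\in\mathbb R^{3\times3}$ generates a non-periodic rectangular wave. The non-zero entries of the other rows are periodic triangular waves multiplied by $t+1$. We find
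$$T_\mu=\Big[\frac{k_3}{k_2},\ -\frac1{G_\mu},\ 0\Big],\qquad \frac1{G_\mu}=\frac{s(s+k_1)}{k_2(R_Ls+1/C_L)}+\frac1{k_2L_r}.$$

The pole $-1/(R_LC_L)$ takes infinitely many values, so the differences $T_\mu-T_{\mu'}$ verify the hypothesis of Theorem 4 with $h=[0,1,0]$. Take the reference of [7], let $t_k$ run through multiples of the period of its triangular factor, and put $\rho_k=t_k+1$. The limit $\bar w$ is a triangular wave, which is not analytic. Hence no regulator (19) achieves $e\to0$ for all loads. In particular, the linear designs simulated in [7] cannot be exact over the whole load range with bounded coefficients.

On the other hand, (3) has exact solutions. For each column of $\Lambda$, solve $R_LC_L\dot x_2+x_2=\omega_2$ with $x_2(0)=0$, put $x_1=(\omega_2-x_2)/R_L$, and read $u$ from the first equation. These signals are piecewise continuous and $O(1+t)$, uniformly in the load. Since $A$ is Hurwitz, Theorem 2 and Proposition 1 give exponential regulation, uniformly over all loads.

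*Example 2.* Consider the controllable canonical realisations of
$$G_\mu(s)=\frac{k\,s(s-a)}{(s-b)(s+1)},\qquad 1\le|k|\le2,\quad a\in[1,2],\quad b\in[3,4],$$
with $(P,Q)$ in any compact set. These plants are unstable and non-minimum phase, and the sign of their gain is unknown. Let $\Lambda$ be the right-continuous version of
$$\operatorname{sign}\sin(t^{3/2})+\frac1{2(1+t)}.$$

The only test in (5) is at $\beta=0$, with $k_0=1$, and the vanishing term of $\Lambda$ does not affect it. The square wave has a bounded primitive, since its half-periods decrease. The filter $s/(s+\epsilon)$ has gain at most 2 in the supremum norm, so (5) holds. By Theorems 1 and 2, Problem 1 is solvable.

The exact equations of [9], however, have no bounded solution for $P=0$, $Q=1$. Indeed, $G_\mu(0)=0$ and $E_\mu\equiv0$ would give $CA^{-1}\dot\Psi_\mu=-\Lambda$, and the primitive of $\Lambda$ is unbounded.

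## VII. Conclusion

For compact families of LTI plants and a known explicit generator, stabilisability, detectability and the regulator equations characterise robust error-feedback regulation, provided switching regulators are allowed. The same statement is false for finite-dimensional linear regulators with bounded coefficients. Under uniform bounds on the generator, its initial state and the solutions of the regulator equations, a linear asymptotic gain can also be achieved.

These are existence results. Selecting a model is in general a non-convex problem, and the regulators may use future values of the known function $\Lambda$. We have not bounded the stage lengths in Theorem 3, nor extended the explicit test of Theorem 1 to unbounded generators.

## References

[1] E. J. Davison, "The robust control of a servomechanism problem for linear time-invariant multivariable systems," *IEEE Trans. Autom. Control*, vol. 21, 1976.

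[2] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, 1976.

[3] Z. Zhang and A. Serrani, "Adaptive robust output regulation of uncertain linear periodic systems," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[4] L. Paunonen, "Robust output regulation for continuous-time periodic systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[5] L. Marconi and A. R. Teel, "Internal model principle for linear systems with periodic state jumps," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[6] Z. Niu, H. Zhang, and G. Scarciotti, "Full-information output regulation of linear systems with non-periodic non-smooth exogenous signals," *European Control Conference*, 2024.

[7] Z. Niu, D. Astolfi, and G. Scarciotti, "Output regulation of linear systems with non-periodic non-smooth exogenous signals," arXiv:2505.21209, May 2025.

[8] Z. Niu, K. Chen, and G. Scarciotti, "Adaptive observer-based output regulation with non-smooth non-periodic exogenous signals," *IEEE Control Syst. Lett.*, 2024.

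[9] Z. Niu, D. Astolfi, and G. Scarciotti, "On the solvability of quasi-regulator equations in non-smooth output regulation," arXiv:2605.28665, 2026.

[10] J. Zha and Z. Zhang, "Robust output regulation of uncertain linear time-varying systems," arXiv:2601.17464, 2026.

[11] J. Zha and Z. Zhang, "Adaptive robust output regulation of uncertain linear time-varying systems," arXiv:2611.15500, 2026.

[12] M. Fu and B. R. Barmish, "Adaptive stabilization of linear systems via switching control," *IEEE Trans. Autom. Control*, vol. 31, 1986.

[13] A. S. Morse, "Supervisory control of families of linear set-point controllers, Part 1: Exact matching," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[14] M. G. Safonov and T.-C. Tsao, "The unfalsified control concept and learning," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[15] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *Advances in Neural Information Processing Systems*, 2011.

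[16] M. Vidyasagar, *Control System Synthesis: A Factorization Approach*. MIT Press, 1985.

[17] S. Devasia, D. Chen, and B. Paden, "Nonlinear inversion-based output tracking," *IEEE Trans. Autom. Control*, vol. 41, 1996.

## Appendix

### A. Proof of Theorem 1

Let $\mathcal Q$ be the space of bounded, complex, piecewise continuous functions, modulo those tending to zero, with norm $\|\cdot\|_a$. Each $g\in\mathcal R$ is a constant plus the two-sided Laplace transform of an exponentially decaying kernel. Extend signals by zero to negative times and let $g$ act by convolution. This makes $\mathcal Q$ an $\mathcal R$-module, since truncation at $t=0$ only produces vanishing terms.

*Reduction to scalar divisibility.* Put
$$H_K=(C+DK)(sI-A-BK)^{-1}P+Q.$$
The substitution $V=K\Psi+V'$ shows that (3) is solvable exactly when $G_KV'+H_K\Lambda=0$ has a solution with entries in $\mathcal Q$. A complex solution gives a real one by taking real parts.

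Solvability for all $P,Q$ is therefore equivalent to $\mathcal R^pw\subset G_K\mathcal Q^m$ for every entry $w$ of $\Lambda$. For necessity, take $P=0$ and let $Q$ have a single non-zero entry. Sufficiency holds because $H_K$ has entries in $\mathcal R$.

The set $\mathcal R^pw$ is invariant under unimodular matrices. By the Smith form, the inclusion is thus equivalent to $w\in g\mathcal Q$, where $g$ is the $p$-th invariant factor of $G_K$, taken to be zero if the rank is less than $p$. Some entry of $\Lambda$ is non-zero in $\mathcal Q$, so rank $p$ is necessary.

If $w=g_1w_1=g_2w_2$ and $a_1g_1+a_2g_2=1$ in $\mathcal R$, then $w=g_1g_2(a_1w_2+a_2w_1)$. It therefore suffices to treat one prime power. Dropping the index $\beta$, we must show that
$$w\in\pi_0^k\mathcal Q\iff \sup_{0<\epsilon\le1}\|\pi_\epsilon^{-k}w\|_a<\infty.$$

*Necessity.* The function $\pi_0/\pi_\epsilon$ equals $1-\epsilon/(s-i\beta+\epsilon)$ or $1/(1+\epsilon s)$. Its gain is at most 2. Hence $w=\pi_0^kw'$ implies $\|\pi_\epsilon^{-k}w\|_a\le2^k\|w'\|_a$.

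*Sufficiency.* Put $w_j=\pi_{1/j}^{-k}w$. After changing each $w_j$ on a bounded interval, we may assume $\sup_{j,t}|w_j(t)|<\infty$. Since $\pi_\epsilon-\pi_0=\epsilon(1-\pi_0)$,
$$\delta_j:=\|\pi_0^kw_j-w\|_a=\|(\pi_0^k-\pi_{1/j}^k)w_j\|_a\to0.$$
Choose times $T_j$ with $T_{j+1}-T_j\ge j$ such that $|\pi_0^kw_j-w|\le\delta_j+1/j$ on $[T_j,\infty)$. Let $h_j$ be the piecewise linear hat function supported on $[T_j,T_{j+2}]$ with $h_j(T_{j+1})=1$. Then $\sum_jh_j=1$ for large $t$, and $w'=\sum_jh_jw_j$ is bounded and piecewise continuous.

For each fixed $t'$, the sum $\sum_j|h_j(t-t')-h_j(t)|$ is at most 2 and tends to zero as $t\to\infty$. Dominated convergence in the convolution integral gives
$$\pi_0^kw'-\sum_jh_j\,(\pi_0^kw_j)\to0.$$
The last sum differs from $w$ by a vanishing function. Hence $\pi_0^kw'=w$ in $\mathcal Q$. ∎

### B. Proof of Lemma 1

Put $w=M_\mu y-N_\mu u_s$ and $w'=f^{-1}w$, so that $\|w'\|_t\le c\|w\|_t$. Define
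$$\dot{\hat x}=A_L\hat x+(B+LD)u_s-Ly,\qquad \hat x(0)=0.$$
Comparison with (8) gives $|\hat x|\le c\gamma$. By the definitions of $M_\mu$ and $N_\mu$,
$$\dot{\hat x}=A\hat x+Bu_s-Lw',\qquad y=C\hat x+Du_s+w'.$$
Thus (8) is in feedback with a copy of the plant $\mu$ perturbed by $w'$.

Let $i^*$ index a controller that gives this plant the decay rate $3\lambda$. If $\sigma=i^*$ on $[k\tau,(k+1)\tau)$, then on that interval
$$|(\hat x,\xi,y)(t)|\le ce^{-3\lambda(t-k\tau)}X(k\tau)+c\|w\|_t.$$
Integrating the equation for $\gamma$ yields
$$X((k+1)\tau)\le c_1e^{-2\lambda\tau}X(k\tau)+c_1\|w\|_{(k+1)\tau},$$
with $c_1$ independent of $\tau$ and $\mu$. Fix $\tau$ so that $c_1e^{-\lambda\tau}\le1/2$.

For any value of $\sigma$, Gronwall's inequality gives
$$|y(t)|+X(t)\le c\big(X(k\tau)+\|w\|_t\big),\qquad k\tau\le t\le(k+1)\tau. \tag{20}$$
Put $a_k=e^{\lambda k\tau}X(k\tau)$ and $b_k=e^{\lambda k\tau}\|w\|_{k\tau}$. The sequence $b_k$ is non-decreasing. For some $c_2\ge1$,
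$$a_{k+1}\le c_2(a_k+b_{k+1})\ \text{ always},\qquad a_{k+1}\le\tfrac12a_k+c_2b_{k+1}\ \text{ if }\sigma=i^*.$$
The index advances exactly when $a_{k+1}>a_k$. So if it leaves $i^*$ at time $(k+1)\tau$, then $a_{k+1}\le2c_2b_{k+1}$.

Given $k$, let $k_0\le k$ be the last step at which the index left $i^*$, or $k_0=0$ if there is none. Then $a_{k_0}\le a_0+2c_2b_k$. After $k_0$ and up to $k$, the index advances at most $q-1$ times, and the sequence $a$ does not increase at the other steps. Hence
$$a_k\le(2c_2)^{q-1}(a_0+2c_2b_k).$$
Together with (20) and the monotonicity of $e^{\lambda t}\|w\|_t$, this proves (9). ∎

### C. Proof of Proposition 1

Let $\mathcal S$ be the span of the derivatives of order at most $2n$ of the entries of $\Lambda$, as distributions on $(0,\infty)$. Since $\mathcal S$ is finite-dimensional, there is a multiple $T$ of $\tau$ such that no non-zero element of $\mathcal S$ vanishes on $(0,T)$.

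The elements of $\mathcal S$ whose singular support in $(0,2T)$ is finite form a subspace. All their singular points in that interval therefore lie in one finite set. Choose distinct $t_1,\dots,t_m\in(T,2T)$ outside this set.

On $[0,2T)$, suspend the updates and choose $v$ so that $u_i(t)=0$ for $t<t_i$ and $u_i(t)=X(T)$ for $t\ge t_i$. From time $2T$ on, use the regulator of Theorem 2, with $W$ accumulated from time zero.

For every constant row $h$, (2) and (11) give, on $(0,\infty)$,
$$(\partial+1)^n\det(\partial I-A)\,hz=b(\partial)u+\varsigma, \tag{21}$$
with a polynomial row $b$ and some $\varsigma\in\mathcal S$. If $hz=0$ on $(0,T)$, then $\varsigma$ vanishes there, so $\varsigma=0$.

Suppose first that $X(T)=0$. Then $y$ and $\xi$ vanish on $[0,T)$. Applying (21) to the entries of $y$ shows that $u\equiv0$ produces $y\equiv0$. A model with $\hat\omega_0=0$ is consistent with these data, so this is the closed-loop trajectory, and $e\equiv0$.

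Suppose now that $X(T)>0$ and $hz=0$ on $(0,2T)$. Then (21) gives $b(\partial)u=0$ on that interval. Since the step times $t_i$ are distinct, $b=0$. So $hz$ solves a homogeneous equation with constant coefficients and vanishes identically. Consequently, the model in use just after $2T$ satisfies $\Theta(\theta)z\equiv0$ and is never replaced.

Put $s_0=|x(0)|+|x_c(0)|+|\omega_0|$, and recall that $|\hat\omega_0|\le|\omega_0|$. On $[0,2T)$, the signals $y$, $u_s$, $v$, $v_\theta$ and $E_{\hat\mu}\hat\omega_0$ are bounded by $c's_0$. Evaluating (14) there, and using the linear independence of the entries of $\psi$, gives $|\eta|\le c's_0$. Since $v=v_\theta$ after $2T$, (14) and Lemma 1 yield the stated estimate.

Lemma 2 and (10) give (R). If $\omega_0=0$, then $|v|\le c's_0$ on $[0,2T)$ and $v=0$ afterwards, so (10) gives (S). ∎
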